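# A Sharp Computability Threshold for Average-Reward Planning in Observable Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how informative observations must be for the optimal long-run average reward of a partially observable environment to be computable. We consider one agent, or a network that pools its observations by social learning, with sensors that are informative but never certain. Let $p$ be the smallest positive transition probability. Let $\Lambda$ be the odds that the observations of one time step can give to any chosen state against each of its rivals. If $p\Lambda>1$, we give an algorithm that returns an $\varepsilon$-optimal finite-state controller, with no mixing or recurrence assumption. If $p\Lambda=1$, it is undecidable whether the value is above $1-\varepsilon$ or below $\varepsilon$, even for one agent that sees the true state 99% of the time. Observability therefore does not make the long-run value computable, although it allows quasi-polynomial planning over a finite horizon. A number of social learning iterations that does not depend on $\varepsilon$ restores computability.

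## I. Introduction

Many reinforcement learning (RL) tasks have no natural end, and performance is then measured by the long-run average reward. Under partial observability, this criterion raises a difficulty that precedes any question of sample efficiency. No algorithm can approximate the optimal value of a general partially observable Markov decision process (POMDP), even when the model is known [2].

The instances behind this result give the agent no information about the state. Recent RL theory excludes them by assuming *observability*: distinct beliefs must induce distinct laws of the observation [4]. Over a finite horizon, this assumption yields quasi-polynomial planning and learning [5]–[7]. To our knowledge, it has remained open whether it makes the average reward computable at all, even for a sensor that reports the true state with high probability and a random state otherwise.

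We answer this question in an observation model taken from Zhaikhan and Sayed [1]. Their agents estimate the global state by *social learning*, which accumulates likelihood ratios over repeated observations and ignores the transition model. The resulting algorithm is then compared with a fully observed counterpart. We show that a comparison with a delayed-state model succeeds over an infinite horizon when the model-free evidence of one step can outweigh the least likely transition, and that this condition is sharp. Specifically:

1. If $p\Lambda>1$, the values of explicit, fully observed finite models decrease to the value of the POMDP. This gives a terminating algorithm with a certificate of $\varepsilon$-optimality.
2. If $p\Lambda=1$, every nontrivial approximation is undecidable, for any fixed sensor error probability, however small.
3. For symmetric sensors, we obtain the exact number of social learning iterations at which planning becomes computable.

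Section II reviews earlier work and Section III describes the model. Section IV presents the algorithm and Section V states the guarantees. Section VI illustrates the threshold on a small example, and Section VII concludes. Proofs are given in the appendices.

## II. State of the art

### A. General POMDPs

The long-run value of a finite POMDP exists [8], [9], and finite-state controllers approach it [10]. It can therefore be approximated from below by enumeration. What is missing is a rule for when to stop. Madani, Hanks and Condon [2], building on Condon and Lipton [3], showed that no such rule exists in general.

### B. Observable POMDPs

Golowich, Moitra and Rohatgi [5] proved that observability makes the Bayes filter forget its initial condition exponentially fast in expectation. Windows of length logarithmic in the horizon are then nearly optimal. Learning algorithms [6] and extensions to agents that share information [7] rest on this property. These bounds grow with the horizon. They also give no control over rare histories, which an agent with unlimited time can wait for.

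### C. Decidable classes

*1) Conditions on the transitions:* Approximation results for the average reward are available under contraction or ergodicity conditions [11], [12]. Such conditions rule out tasks with both irreversible success and irreversible failure.

*2) Conditions on the observations:* In *revealing* POMDPs [13], [14], the state is announced without error with positive probability. Parity objectives, including reaching a goal, can then be analyzed algorithmically. The arguments use the collapse of the belief to a point mass, which a noisy sensor never causes. Our positive result needs neither mixing nor revelations. Our negative result shows that replacing erasures by errors destroys decidability.

### D. Techniques used in this work

Revealing the state after a delay is a classical way to bound POMDP values [15], [16], and related bounds for the average cost appear in [17]. Our contribution is to prove that the delayed bounds are tight in the limit, with no assumption on the solutions of the optimality equation. Amplifying a ratio of two small probabilities by repeated trials is familiar from probabilistic automata [3], [18]; see also [19]. The new element of our reduction is a rare transition that exactly cancels the evidence of the sensor. Exponential concentration of social learning is standard [20].

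## III. Model Setting

The environment has a finite state set $\mathcal S$ of size $S\ge2$, a finite set $\mathcal A$ of joint actions, a transition model $\mathcal P$, a reward $r(s,a)\in[0,1]$, and an initial law $\mu_0$. All data are rational and known. Rewards are not observed.

After each transition, each of $K$ agents receives $T$ observations $\xi_{k,1},\dots,\xi_{k,T}$ of the new state $s$. They take finitely many values, follow the likelihood $L_k(\cdot|s)$, and are conditionally independent. The tuple $o$ of all these observations has likelihood
$$
L(o|s)\triangleq\prod_{k=1}^K\prod_{t=1}^T L_k(\xi_{k,t}|s). \tag{1}
$$
A policy chooses $a_n$ from $(a_0,o_1,\dots,a_{n-1},o_n)$. The case $K=T=1$ is an ordinary POMDP. For an initial law $\mu$, define
$$
V_N(\mu)\triangleq\max_\pi\ \frac1N\,\mathbb E^\pi_\mu\sum_{n=0}^{N-1}r(s_n,a_n),\qquad V\triangleq\lim_{N\to\infty}V_N. \tag{2}
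$$
We use two published results.

**Fact 1** ([8]–[10]). *The limit in (2) exists. For every $\varepsilon>0$, some deterministic finite-state controller has long-run average reward at least $V(\mu_0)-\varepsilon$.*

**Fact 2** ([2], [3]). *Fix $\delta\in(0,1/2)$. No algorithm distinguishes rational probabilistic finite automata that accept some word with probability greater than $1-\delta$ from those that accept every word with probability at most $\delta$.*

## IV. Certified Planning for Observable POMDPs

The algorithm alternates between an upper bound from a fully observed model and a lower bound from a controller.

### A. State estimation

At each time step the agents start from uniform beliefs and run the adapt-then-combine recursion used in [1]:
$$
\psi_{k,t}(s)\propto\prod_{j=1}^K\big[L_j(\xi_{j,t}|s)\,\psi_{j,t-1}(s)\big]^{c_{jk}}. \tag{3}
$$
With weights $c_{jk}=1/K$, we get $\psi_{k,T}(s)^K\propto L(o|s)$. Every agent thus holds a sufficient statistic for $o$, and the network can act as one controller. We assume such exact fusion throughout. Merging tuples with proportional likelihoods changes neither the values nor the assumptions below, so we treat $o$ as the observation.

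**Assumption 1 (Likelihood function).** *$\sigma\triangleq\min_{o,s}L(o|s)>0$.* ∎

**Assumption 2 (Observability).** *The vectors $L(\cdot|s)$, $s\in\mathcal S$, are linearly independent.* ∎

Let $p$ be the smallest positive entry of $\mathcal P$. Define the *resolution* of the pooled sensor by
$$
\Lambda\triangleq\min_s\ \max_o\ \min_{s'\ne s}\ \frac{L(o|s)}{L(o|s')}. \tag{4}
$$
Each state $s$ therefore has a *witness* $o(s)$, an observation that favors $s$ over every other state by a factor of at least $\Lambda$.

**Assumption 3 (Dominant evidence).** *$p\Lambda>1$.* ∎

### B. Delayed-state model

A *$d$-delayed policy* is also told $s_0,\dots,s_{n-d}$ at time $n\ge d$. Let $W_{d,N}$ be the counterpart of $V_N$ for these policies. The posterior of the unrevealed states depends only on
$$
(s_{n-d},\,a_{n-d},\,o_{n-d+1},\dots,a_{n-1},\,o_n). \tag{5}
$$
These tuples, together with the histories shorter than $d$, are the states of a finite, fully observed Markov decision process with rational data. Hence $W_d\triangleq\lim_N W_{d,N}$ exists and can be computed by linear programming [21, Ch. 9]. Since extra information can be ignored,
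$$
W_1\ge W_2\ge\cdots\ge W\triangleq\lim_{d\to\infty}W_d\ge V. \tag{6}
$$

### C. Finite-state controllers

A deterministic finite-state controller turns the environment into a finite Markov chain, whose average reward can be computed exactly. Let $U_d$ be the best such reward from $\mu_0$ among controllers with at most $d$ nodes. By Fact 1, $U_d$ increases to $V(\mu_0)$.

> **Algorithm 1: Certified average-reward planning**
>
> For $d=1,2,\dots$:
> 1. Compute $W_d(\mu_0)$ from the model (5).
> 2. Compute $U_d$ and a controller that attains it.
> 3. If $W_d(\mu_0)-U_d\le\varepsilon$, return the controller and the interval $[U_d,W_d(\mu_0)]$.

## V. Theoretical guarantees

Any output of Algorithm 1 is correct by (6). The issue is whether the two bounds meet.

**Theorem 1 ($\varepsilon$-optimality).** *Under Assumptions 1–3, $W=V$. Consequently, for every rational $\varepsilon>0$, Algorithm 1 terminates. It returns an $\varepsilon$-optimal finite-state controller and an interval of length at most $\varepsilon$ that contains $V(\mu_0)$.* ∎

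The theorem allows absorbing states, periodic dynamics, and any number of recurrent classes. Its proof shows that an agent who can afford to wait may replace an old revelation by a long run of witnesses. Assumption 3 ensures that such a run suppresses the states that the revelation would have excluded.

For the converse, call $L_k$ a *symmetric sensor with ratio* $\lambda>1$ if it reports the true state with probability $\lambda/(\lambda+S-1)$ and each other state with probability $1/(\lambda+S-1)$. Its error probability is $\eta=(S-1)/(\lambda+S-1)$. When all agents use this sensor, Assumptions 1 and 2 hold and $\Lambda=\lambda^{KT}$.

**Theorem 2 (Undecidability at the threshold).** *Fix $K,T\ge1$ and $\varepsilon\in(0,1/2)$. Fix also either a rational ratio $\lambda\ge2$ or a rational error probability $\eta\in(0,1/2]$. Among models with these symmetric sensors and $p\Lambda=1$, no algorithm distinguishes $V(\mu_0)\ge1-\varepsilon$ from $V(\mu_0)\le\varepsilon$. This holds even when the reward is the indicator of an absorbing goal state.* ∎

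In this class, the size of a $1/4$-optimal controller has no computable bound, since enumeration would otherwise contradict the theorem. The logarithmic memory bounds of [5] thus have no horizon-free analogue.

The two theorems determine the required length of the inner loop.

**Corollary 1 (Number of social learning iterations).**

*(a) Suppose that all $L_k$ are positive and that each pair of states is distinguished by some agent, so that*
$$
\rho\triangleq\max_{s\ne s'}\prod_{k=1}^K\sum_\xi\sqrt{L_k(\xi|s)L_k(\xi|s')}<1.
$$
*Then the conclusions of Theorem 1 hold whenever*
$$
T\ge\frac{\log(2S/\sqrt p)}{\log(1/\rho)}. \tag{7}
$$

*(b) Fix $K$, $T$, a rational $\lambda\ge2$, and $p_0\in(0,1]$. Consider all models with symmetric sensors of ratio $\lambda$ and $p\ge p_0$. An algorithm that approximates their values to arbitrary accuracy exists if and only if*
$$
T>\frac{\log(1/p_0)}{K\log\lambda}. \tag{8}
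$$
∎

In part (a), no single agent needs to be able to identify the state. Neither bound depends on $\varepsilon$.

## VI. Illustrative example and Discussions

Consider five states: Good, Bad, Idle, Win and Lose. The process starts in Idle. Win and Lose are absorbing, and only Win is rewarded. The sensor is symmetric, and there are three actions:

- *Reset* moves any non-absorbing state to Good or Bad with equal probability.
- *Wait* keeps Good in place with probability $p\le1/2$ and otherwise moves it to Idle. It leaves Bad and Idle unchanged.
- *Commit* moves Good to Win and Bad to Lose. It leaves Idle unchanged.

After a reset and $n$ waits, the posterior odds of Good against Bad are at most $\Lambda(p\Lambda)^n$. Equality holds when every observation is the witness of Good, and the agent can keep resetting until this happens. Therefore
$$
V(\mu_0)=\begin{cases}1,&p\Lambda>1,\\ \Lambda/(1+\Lambda),&p\Lambda\le1.\end{cases} \tag{9}
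$$
A delayed policy can wait $d$ steps, learn the outcome of the reset, and commit without risk. Thus $W_d(\mu_0)=1$ for every $d$. At and below the threshold, arbitrarily old information keeps a fixed positive worth, although the filter is exponentially stable in expectation.

The proof of Theorem 2 replaces Bad by a probabilistic automaton. If the process is inside the automaton while the sensor keeps reporting Good, those reports say nothing about the automaton's state. The agent must control that risk blindly.

## VII. Conclusion

Observability alone does not make the average reward of a POMDP computable. It does so when $p\Lambda>1$, and this inequality cannot be weakened to $p\Lambda\ge1$. A finite social learning loop brings any identifiable network with positive likelihoods above the threshold. Our termination proof gives no explicit bound on the running time, and the positive result assumes a known model and exact fusion. The complexity above the threshold and the effect of incomplete fusion remain open.

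## Appendix A: Proof of Theorem 1

Unnormalized beliefs are nonnegative row vectors $\alpha$ with total mass $\|\alpha\|$. Define
$$
M_{a,o}(s,s')\triangleq\mathcal P(s'|s,a)L(o|s').
$$
For $X\subseteq\mathcal S$, let $Xa$ be the set of states reachable from $X$ in one step under $a$. By Assumption 1, the support of $\alpha M_{a,o}$ is $(\operatorname{supp}\alpha)a$ for every $o$. All value functions are extended to be positively homogeneous.

### A. Properties of the value functions

For a function $F$, let $\Gamma_F$ be the set of column vectors $f\in[0,1]^{\mathcal S}$ such that $\alpha f\le F(\alpha)$ for all $\alpha\ge0$. The finite-horizon values satisfy
$$
F(\alpha)=\max_{f\in\Gamma_F}\alpha f, \tag{10}
$$
because the reward of a fixed policy is linear in $\alpha$. By compactness of $[0,1]^{\mathcal S}$, property (10) passes to pointwise limits, and hence to $V$, $W_d$ and $W$. All these functions are therefore monotone and $1$-Lipschitz in $\ell_1$. In particular, the limits defining them are uniform on the simplex.

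**Lemma 1.** *Let $d>m\ge1$ and fix a deterministic $d$-delayed policy. Condition on $(a_0,o_1,\dots,a_{n-1},o_n)$ and on all states $s_j$ with $j<n-m$. Let $\mu$ be the conditional law of $s_n$. Then the expected reward of the next $N$ steps is at most $NW_{d-m,N}(\mu)$.*

*Proof.* A $(d-m)$-delayed policy started at time $n$ learns $s_n$ at time $n+d-m$. Before that time, the original policy learns none of the past states omitted from the conditioning. Given the conditioning and $s_n$, these states are independent of everything that has happened since time $n$. The new policy can therefore sample them from their conditional law and imitate the original one. Randomization does not increase a finite-horizon value. ∎

**Lemma 2.** *Both $F=V$ and $F=W$ satisfy*
$$
F(\alpha)=\max_a\sum_oF(\alpha M_{a,o}). \tag{11}
$$

*Proof.* For $V$, let $N\to\infty$ in the dynamic programming recursion for $V_N$. For $W$ and $d\ge2$, we have
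$$
\max_a\sum_oW_d(\alpha M_{a,o})\le W_d(\alpha)\le\max_a\sum_oW_{d-1}(\alpha M_{a,o}).
$$
The first inequality follows by ignoring $s_0$. The second is Lemma 1 with $n=m=1$. Now let $d\to\infty$. ∎

A *test* is a deterministic policy without revelations that stops after a bounded number of steps and names a set $X\subseteq\mathcal S$. Its outcome is $Z=X$ if the current state lies in $X$, and $Z=\emptyset$ otherwise. Let $\underline F(X)$ be the minimum of $F$ over probability vectors supported in $X$, with $\underline F(\emptyset)=0$.

The next lemma describes each value function by finitely many numbers. Its proof estimates a nearly constant hidden quantity from repeated observations.

**Lemma 3.** *For $F\in\{V,W\}$ and every probability vector $\mu$,*
$$
F(\mu)=\sup_{\text{tests}}\mathbb E_\mu\,\underline F(Z). \tag{12}
$$

*Proof.* By (11), $F$ evaluated at the posterior is a supermartingale under any test. If the test stops at posterior $\nu$ and names $X$, monotonicity gives $F(\nu)\ge\nu(X)\underline F(X)$. This proves "$\ge$".

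For the converse, play maximizing actions in (11) for $N^2$ steps. At each final history $h$, choose $f_h\in\Gamma_F$ attaining (10) at its posterior. At an earlier history $h$ with action $a$, set
$$
f_h=\sum_oM_{a,o}f_{hao}.
$$
By (11) and backward induction, $f_h$ belongs to $\Gamma_F$ and attains (10) at the posterior of $h$.

Let $h_n$ be the history at time $n$, and let $\mathcal F_n$ be generated by all states and observations up to time $n$. Then $Y_n\triangleq f_{h_n}(s_n)$ is a $[0,1]$-valued martingale with mean $F(\mu)$. Its increments are orthogonal, so one of the $N$ consecutive blocks of length $N$, say $(j,j+N]$, satisfies
$$
\mathbb E(Y_{j+N}-Y_j)^2\le1/N. \tag{13}
$$

By Assumption 2, there is a function $g_n$, determined by $h_{n-1}$, such that
$$
\sum_oL(o|s)g_n(o)=\sum_oL(o|s)f_{h_{n-1}a_{n-1}o}(s)\qquad\text{for all }s.
$$
Using a fixed right inverse of $L$, we may take $|g_n|\le C_L$, where $C_L$ depends only on $L$. It follows that $\mathbb E[g_n(o_n)\mid\mathcal F_{n-1}]=Y_{n-1}$.

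Let $\widehat Y$ be the average of $g_n(o_n)$ over the block. It is within $C_L/\sqrt N$ in $L^2$ of the average of the $Y_{n-1}$. By (13), each of these $Y_{n-1}$ is within $1/\sqrt N$ in $L^2$ of $Y_{j+N}$. Hence
$$
\mathbb E(\widehat Y-Y_{j+N})^2\le(C_L+1)^2/N.
$$

Fix $\delta>0$, stop at time $j+N$, and name $X=\{s:f_{h_{j+N}}(s)\ge\widehat Y-\delta\}$. If $|\widehat Y-Y_{j+N}|\le\delta$, then the state lies in $X$ and $\underline F(X)\ge Y_{j+N}-2\delta$. Chebyshev's inequality gives
$$
\mathbb E_\mu\underline F(Z)\ge F(\mu)-2\delta-\frac{(C_L+1)^2}{N\delta^2}.
$$
Let $N\to\infty$ and then $\delta\to0$. ∎

### B. Bounds on delayed beliefs

For the rest of this appendix, suppose for contradiction that $W\ne V$. By (6) and (12), the largest value of $\underline W(X)-\underline V(X)$ is positive. Among the sets attaining it, choose one with the largest $\underline W(X)$. Write
$$
(w,v)=(\underline W(X),\underline V(X)),\qquad w>v.
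$$
Let $\mathcal X$ be the family of all sets with this pair of values. Note that $\emptyset\notin\mathcal X$.

There are $\theta\in(0,1)$ and $c>0$ such that every $X\subseteq\mathcal S$ satisfies
$$
\underline W(X)-w\le\theta\,(\underline V(X)-v)-c\,\mathbf 1\{X\notin\mathcal X\}. \tag{14}
$$
Indeed,
$$
\underline W-w-\theta(\underline V-v)=\theta\,[\underline W-\underline V-(w-v)]+(1-\theta)(\underline W-w).
$$
This expression vanishes on $\mathcal X$ and is negative at every other maximizer of $\underline W-\underline V$. It is negative at all remaining sets when $\theta$ is close to $1$. There are finitely many sets, so (14) follows.

To each test we attach the column vectors
$$
u(s)\triangleq\mathbb E_s[\underline V(Z)-v],\qquad e(s)\triangleq\mathbb P_s(Z\notin\mathcal X). \tag{15}
$$
They satisfy $|u|\le e$.

Call a set $X$ *safe* if tests can make $e$ arbitrarily small on all of $X$ simultaneously. Subsets of safe sets are safe. Members of $\mathcal X$ are safe, since a test can name them at once. By finiteness, there is $e_0>0$ such that
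$$
\max_{s\in X}e(s)\ge e_0\quad\text{for every unsafe }X\text{ and every test.} \tag{16}
$$
Define the cone
$$
\mathcal C\triangleq\{\alpha\ge0:\ \operatorname{supp}\alpha\text{ is safe and }V(\alpha)\le v\|\alpha\|\}.
$$
Fix a member of $\mathcal X$, and let $\mu^\star$ minimize $V$ over the probability vectors supported in it. Then
$$
\mu^\star\in\mathcal C,\qquad W(\mu^\star)\ge w. \tag{17}
$$

**Lemma 4.** *The cone $\mathcal C$ is closed. If $\alpha\in\mathcal C$, then $\alpha u\le0$ for every test. If, in addition, $(\operatorname{supp}\alpha)a$ is safe, then $\alpha M_{a,o}\in\mathcal C$ for every $o$.*

*Proof.* The first claim holds because $V$ is continuous and supports can only shrink in a limit. The second follows from (12). For the third, (12) and $|u|\le e$ give $V(\beta)\ge v\|\beta\|$ whenever $\beta$ has safe support. Therefore
$$
v\|\alpha\|=\sum_ov\|\alpha M_{a,o}\|\le\sum_oV(\alpha M_{a,o})\le V(\alpha)\le v\|\alpha\|,
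$$
and equality holds term by term. ∎

The next lemma is the only step that uses Assumption 3. Put
$$
q\triangleq\frac1{p\Lambda}<1,\qquad B\triangleq\frac1{1-q},\qquad\ell\triangleq S\,4^S.
$$
An *anchor* for a pair $(x,Y)$, with $x\in Y\subseteq\mathcal S$, is a vector $\alpha\in\mathcal C$ supported in $Y$ with $\alpha(x)=1$ and $\|\alpha\|\le B$. A path of states and actions is *feasible* if all its transitions have positive probability.

**Lemma 5.** *Let $s_0,a_0,\dots,a_{\ell-1},s_\ell$ be feasible, and let $\alpha\in\mathcal C$ with $\alpha(s_0)>0$. Suppose that $X_j\triangleq(\operatorname{supp}\alpha)a_0\cdots a_{j-1}$ is safe for all $j\le\ell$. Then $(s_\ell,\{s_0\}a_0\cdots a_{\ell-1})$ has an anchor.*

*Proof.* Let $Y_j=\{s_0\}a_0\cdots a_{j-1}$, which contains $s_j$. Starting from $\alpha_0=\alpha$, update with the witnesses of the path:
$$
\alpha_{j+1}=\frac{\alpha_jM_{a_j,o(s_{j+1})}}{L(o(s_{j+1})|s_{j+1})}.
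$$
These vectors lie in $\mathcal C$ by Lemma 4. Each update applies the transition matrix and then multiplies every coordinate other than $s_{j+1}$ by at most $1/\Lambda$. We have $\alpha_{j+1}(s_{j+1})\ge p\,\alpha_j(s_j)$. Moreover, mass outside $Y_{j+1}$ can only come from outside $Y_j$. Consequently,
$$
\frac{\|\alpha_{j+1}\|}{\alpha_{j+1}(s_{j+1})}\le1+q\,\frac{\|\alpha_j\|}{\alpha_j(s_j)},
\qquad
\frac{\alpha_{j+1}(\mathcal S\setminus Y_{j+1})}{\alpha_{j+1}(s_{j+1})}\le q\,\frac{\alpha_j(\mathcal S\setminus Y_j)}{\alpha_j(s_j)}. \tag{18}
$$

Two of the $\ell+1$ triples $(s_j,X_j,Y_j)$ coincide. Repeat the segment between them $i$ times. The longer path visits the same triples and ends at the same triple, so the argument above applies to it.

Normalize its final vector to have coordinate $1$ at $s_\ell$. By (18), as $i\to\infty$ the total mass has limit superior at most $B$, and the mass outside $Y_\ell$ tends to zero. Since $\mathcal C$ is closed, any limit point is an anchor. ∎

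Now consider a feasible path that starts in $\operatorname{supp}\mu^\star$. For $i\le j$, define
$$
R(i,j)\triangleq\begin{cases}\{s_i\}a_i\cdots a_{j-1},&i\ge0,\\ (\operatorname{supp}\mu^\star)a_0\cdots a_{j-1},&i<0.\end{cases}
$$
These sets decrease as $i$ increases.

Let $m\ge2\ell$ be a multiple of $\ell$. Call a path of length $n$ *admissible* if $R(j-m,j)$ is safe for all $0\le j\le n$. Among feasible paths, this property depends only on the actions and on the states up to time $n-m$.

**Lemma 6.** *On an admissible path of length $n$, the pair $(s_j,R(j-\ell,j))$ has an anchor whenever $\ell\le j\le n$.*

*Proof.* We show by induction that for every $j\le n$, some $\alpha_j\in\mathcal C$ satisfies $s_j\in\operatorname{supp}\alpha_j\subseteq R(j-\ell,j)$.

For $j<\ell$, update $\mu^\star$ along the actions with arbitrary observations and use Lemma 4.

For $j\ge\ell$, propagate $\alpha_{j-\ell}$ along the actions. Its support at time $i\in[j-\ell,j]$ lies in $R(j-2\ell,i)\subseteq R(i-m,i)$, which is safe. Lemma 5 then supplies an anchor, which we take as $\alpha_j$. ∎

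Given a path and observations, let $\mu_n$ denote the *$m$-delayed belief*. For $n\ge m$, it is the normalized row $s_{n-m}$ of $M_{a_{n-m},o_{n-m+1}}\cdots M_{a_{n-1},o_n}$. For $n<m$, it is the ordinary posterior starting from $\mu^\star$. In both cases its support is $R(n-m,n)$.

**Lemma 7.** *Let $\kappa\triangleq(p\sigma)^\ell/B$. For every admissible path of length $n$, every observation sequence, and every test,*
$$
\mu_nu\le(1-\kappa)^{m/\ell}\,\mu_ne. \tag{19}
$$

*Proof.* If $n<m$, Lemma 4 gives $\mu_n\in\mathcal C$, and hence $\mu_nu\le0$.

Let $n\ge m$. For $n-m\le j\le n$, put
$$
G_j=M_{a_j,o_{j+1}}\cdots M_{a_{n-1},o_n},\quad u_j=G_ju,\quad e_j=G_je,\quad X_j=R(n-m,j),
$$
with $G_n$ the identity. Each $X_j$ is safe, since $X_j\subseteq R(j-m,j)$. We claim that for $z\ge0$ and $j\ge n-m+\ell$,
$$
u_j\le z\,e_j\ \text{ on }X_j\quad\Longrightarrow\quad u_{j-\ell}\le(1-\kappa)z\,e_{j-\ell}\ \text{ on }X_{j-\ell}. \tag{20}
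$$

Fix $s\in X_{j-\ell}$. Let $\beta$ be row $s$ of the product of the $\ell$ matrices between times $j-\ell$ and $j$, and let $Y\subseteq X_j$ be its support. Then $\|\beta\|\le1$, and $\beta\ge(p\sigma)^\ell$ on $Y$. Choose $x\in Y$ maximizing $e_j$, so that $\beta e_j\le e_j(x)$.

Some feasible path with the same actions agrees with the given one up to time $n-m$, visits $s$ at time $j-\ell$, and ends at $x$ at time $j$. This path is admissible, so Lemma 6 gives an anchor $\alpha$ for $(x,Y)$.

The anchor satisfies $\beta\ge\kappa\alpha$ and $\alpha e_j\ge e_j(x)$. The sets $X_j,\dots,X_n$ are safe, so Lemma 4 gives $\alpha G_j\in\mathcal C$, and therefore $\alpha u_j\le0$. Since $ze_j-u_j\ge0$ on $Y$,
$$
\beta(ze_j-u_j)\ \ge\ \kappa\,\alpha(ze_j-u_j)\ \ge\ \kappa z\,e_j(x)\ \ge\ \kappa z\,\beta e_j.
$$
As $\beta u_j=u_{j-\ell}(s)$ and $\beta e_j=e_{j-\ell}(s)$, this proves (20).

Start from $u_n\le e_n$ and apply (20) $m/\ell$ times. Evaluating at $s_{n-m}$ and normalizing gives (19). ∎

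### C. Proof of Theorem 1

Let $\delta=\min\{c/2,(w-v)/3\}$, and fix $m$ as above with $(1-\kappa)^{m/\ell}\le\delta$. On an admissible path, (12) and (19) give
$$
V(\mu_n)\le v+\delta. \tag{21}
$$
Likewise, (14) and (19) give, for every test,
$$
\mathbb E_{\mu_n}\underline W(Z)\le w-\tfrac c2\,\mu_ne. \tag{22}
$$

Suppose that the path is admissible and that an action $a$ makes $R(n-m,n)a$ unsafe. There are finitely many $m$-delayed beliefs, so the positive entries of all vectors $\mu_nM_{a,o}$ are at least some $b>0$. By (16), every test that begins with $a$ has $\mu_ne\ge be_0$. Applying (12) after each observation and then (22), we obtain
$$
\sum_oW(\mu_nM_{a,o})\le w-2c',\qquad c'\triangleq cbe_0/4>0. \tag{23}
$$

Choose $N_0$ such that $V_{N_0}\le V+\delta$ on the simplex. Then choose $d\ge m+N_0$ such that $W_{d-m}\le W+c'/2$ on the simplex.

Run any deterministic $d$-delayed policy from $\mu^\star$. Let $\mathcal G_n$ be generated by the observations up to time $n$ and the states up to time $n-m$. The actions up to $a_n$ are $\mathcal G_n$-measurable, and the conditional law of $s_n$ is $\mu_n$. Define the stopping time
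$$
\tau\triangleq\inf\{n:\ R(n-m,n)a_n\text{ is unsafe}\}.
$$
The path is admissible up to time $\tau$, because $R(n+1-m,n+1)\subseteq R(n-m,n)a_n$.

*Rewards up to $\tau$.* Divide time into blocks of length $N_0$, and consider a block that starts at $n\le\tau$. Since $d\ge m+N_0$, all states revealed during the block are already $\mathcal G_n$-measurable. Conditionally on $\mathcal G_n$, the policy therefore acts as an ordinary policy in this block. By (21), its expected reward there is at most
$$
N_0V_{N_0}(\mu_n)\le N_0(v+2\delta).
$$

*Rewards after $\tau$.* By Lemma 1, the expected reward of the $N'$ steps following a finite $\tau$, given $\mathcal G_\tau$, is at most
$$
N'\sum_oW_{d-m,N'}(\mu_\tau M_{a_\tau,o}).
$$
For all large $N'$ we have $W_{d-m,N'}\le W+c'$ on the simplex. By (23), the reward is therefore at most $N'(w-c')$ plus a constant that does not depend on $N'$ or on the policy.

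Adding the two parts gives
$$
\mathbb E\sum_{n<N}r(s_n,a_n)\le(v+2\delta)\,\mathbb E\min(\tau,N)+(w-c')\,\mathbb E[N-\min(\tau,N)]+C,
$$
where $C$ depends on neither $N$ nor the policy. Hence
$$
W(\mu^\star)\le W_d(\mu^\star)\le\max\{v+2\delta,\ w-c'\}<w,
$$
which contradicts (17). Thus $W=V$. Since $W_d(\mu_0)$ decreases to $V(\mu_0)$ and $U_d$ increases to it, Algorithm 1 terminates. ∎

## Appendix B: Proof of Theorem 2

Choose an integer $k$ with $\zeta\triangleq2^{-k}\le\varepsilon/2$, and take an automaton from Fact 2 with $\delta=\zeta^2$.

### A. Reduction to fair coins

We may assume that all transition probabilities of the automaton lie in $\{0,\frac12,1\}$. To see this, add a letter $*$ and carry out each rational random choice by rejection sampling, using one fair coin per $*$. Once the choice is complete, further stars do nothing. If an ordinary letter or the end of the word arrives before then, the automaton rejects.

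A word is now accepted with at most the original acceptance probability of the word obtained by deleting its stars. That probability is approached by inserting many stars after each letter. Both cases of Fact 2 are therefore preserved.

Let $Q$ be the resulting state set, $q_0$ its initial state, and $\operatorname{rej}(x)$ the probability of rejecting the word $x$.

### B. Construction

The states are those of $Q$ together with Good, Idle, $c_1,\dots,c_k$, Win and Lose. Equip this set with the prescribed symmetric sensors. If $\eta$ is the fixed parameter, then $\lambda=(1-\eta)(S-1)/\eta\ge2$. In either case $\Lambda=\lambda^{KT}\ge2$.

The process starts in Idle. Win and Lose are absorbing, and the reward is the indicator of Win. The actions are the letters, *commit* and *reset*. Reset moves every non-absorbing state to Good or $q_0$ with equal probability. The other transitions are as follows, where $c_{k+1}$ means Win.

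| State | Letter | Commit |
|---|---|---|
| in $Q$ | as in the automaton | Idle if accepting, otherwise Lose |
| Good | Good with probability $1/\Lambda$, otherwise Idle | $c_1$ with probability $1/\Lambda$, otherwise Idle |
| $c_i$ | $c_{i+1}$ or Idle with equal probability | $c_{i+1}$ or Idle with equal probability |
| Idle | Idle | Idle |

The smallest positive transition probability is $1/\Lambda$, so $p\Lambda=1$. For every $s\in Q$,
$$
L(o|s)\ge L(o|\mathrm{Good})/\Lambda, \tag{24}
$$
with equality when all entries of $o$ report Good.

### C. Analysis

Only the first commit after a reset can lead to $c_1$ or to Lose. Fix a deterministic policy and a history at which it makes such a commit. The history ends with a reset, a word $x$ of length $n$, and the $n+1$ observations $o'_0,\dots,o'_n$ received since the reset.

Let $P_0$ be the joint probability of the earlier history and of not being absorbed when the reset is played. Put
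$$
A=\tfrac12P_0\,\Lambda^{-(n+1)}\prod_{i=0}^nL(o'_i|\mathrm{Good}).
$$
The probability of seeing this history and then entering $c_1$ is exactly $A$. The probability of seeing it and winning before the next reset is therefore at most $\zeta A$. By (24), the probability of seeing it and then entering Lose is at least $\operatorname{rej}(x)A$, with equality if all the observations report Good.

Suppose that every word has $\operatorname{rej}(x)\ge1-\delta$. Summing over all such histories gives
$$
\mathbb P(\text{Win})\le\frac{\zeta}{1-\delta}\,\mathbb P(\text{Lose})\le2\zeta\le\varepsilon.
$$
Hence $V_N(\mu_0)\le\varepsilon$ for every $N$, and so $V(\mu_0)\le\varepsilon$.

Suppose instead that $\operatorname{rej}(x)<\delta$ for some word $x$. The agent repeats the following round. It resets and plays $x$. If all observations of the round report Good, it then plays commit $k+1$ times.

Each round that starts before absorption wins with the same positive probability, and loses with at most $\delta/\zeta=\zeta$ times that probability. Absorption is thus almost sure, and
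$$
V(\mu_0)\ge\frac1{1+\zeta}\ge1-\varepsilon.
$$
An algorithm separating the two cases would contradict Fact 2. ∎

## Appendix C: Proof of Corollary 1

(a) Assumption 1 is immediate. For $s\ne s'$, Markov's inequality applied to $\sqrt{L(o|s')/L(o|s)}$ gives
$$
\mathbb P_{o\sim L(\cdot|s)}\big[p\,L(o|s)\le L(o|s')\big]\le\rho^T/\sqrt p.
$$
Let $O_s$ be the set of tuples $o$ such that $p\,L(o|s)>L(o|s')$ for all $s'\ne s$. By (7) and a union bound, $L(O_s|s)>1/2$. In particular, every $O_s$ is nonempty, which gives $p\Lambda>1$.

The sets $O_s$ are disjoint, so the matrix $[L(O_{s'}|s)]_{s,s'}$ is strictly diagonally dominant and hence invertible. This gives Assumption 2, and Theorem 1 applies.

(b) If (8) holds, every model in the class has $p\Lambda\ge p_0\lambda^{KT}>1$, and Theorem 1 applies. Otherwise $\lambda^{-KT}\ge p_0$, so the class contains all the models constructed in Appendix B. ∎
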